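# Delay-Independent Risk Bounds for Neural Network Control: The Price of Constant Delays in Positive Lur'e Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive Lur'e certificates prove that a neural network (NN) feedback loop is stable for every constant delay. They do not say how far delays can enlarge its peaks or its tail risk. We answer this question for $n$-state loops with interval matrices and a sector-bounded controller, under the usual positivity and Hurwitz conditions. Consider the $L_p\to L_r$ gain, $1\le p\le r\le\infty$, between a nonnegative scalar disturbance and output, in the worst case over the intervals and the sector. If $(p,r)\ne(1,\infty)$, constant delays of any number and size multiply this gain by at most $C_{p,r}\,n^{(1/p-1/r)/2}$, and one delay attains this order. For $(p,r)=(1,\infty)$ the largest factor lies between $n/17$ and $2n(1+\ln n)$. In particular, constant delays can increase the squared $H_2$ norm of a stable positive linear system by a factor of order $\sqrt n$, and no more. The proof rests on an entrywise resolvent inequality for Metzler matrices. It yields safety and conditional value-at-risk certificates that are computed from the delay-free model.

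## I. Introduction

A learning-enabled controller must keep its plant safe despite disturbances, model errors and unknown latency. Quadratic constraints provide general tools for verifying NNs and NN feedback loops [2], [3]. Positive systems admit much cheaper tests [4]. Montazeri and Siami [1] combined a network-level sector bound with positivity, and showed that one Metzler–Hurwitz test certifies stability for all constant delays and all matrices in given intervals. They proposed this as a basis for risk-aware autonomy and left further risk models for future work.

Stability alone does not bound the probability of crossing a safety limit. This raises the question of whether risk is also insensitive to delay. For positive linear systems, constant delays affect neither stability [5] nor the induced $L_1$, $L_2$ and $L_\infty$ gains [6], [7]. Those gains depend only on the integral of the impulse response. Variance and peak excursions depend on its shape, which delays change. The $H_2$ norm can be computed for given delays [8], risk formulas exist for undirected consensus networks with a common delay [9], and robust $H_2$ analysis gives sufficient conditions [10]. We know of no earlier bound, in terms of the dimension alone, on how much delays can increase these quantities in a positive system.

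This paper proves such bounds for the loops of [1]. Its contributions are as follows.

**1) The price of delay:** We determine the order in $n$ of the largest factor by which constant delays can increase each $L_p\to L_r$ gain, up to a logarithm in the single case $(1,\infty)$. Both the delayed and the delay-free gain are worst cases over the intervals and the sector (Theorem 3).

**2) Dimension-free estimates for Metzler matrices:** We prove that oscillation acts on the resolvent like additional diagonal damping (Theorem 1). We deduce a limit on how sharply any subset of states can concentrate a response (Theorem 2).

**3) Risk certificates:** One scalar integral of delay-free data bounds the risk for all constant delays. It covers energy-bounded disturbances, random nonnegative disturbances and, under an incremental sector condition, white noise (Theorem 4).

The closest mathematical precedents concern Markov chains. Aldous and Shepp [11] showed that an absorption time with $n$ phases has standard deviation at least $n^{-1/2}$ times its mean. Norris, Peres and Zhai [12] bounded discrete hitting-time probabilities by $n/t$ in general, and by $\sqrt{2n}/t$ for reversible chains, when $t\ge4n+4$. We borrow their ideas of splitting a path at an intermediate time and erasing its loops. We also use the determinant description of erased loops [13] and the spectral representation of return probabilities [14]. Delays require an estimate for $n$ selected states of an arbitrarily large, nonreversible chain, which is what Theorem 2 provides.

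### A. Notation

Inequalities and absolute values of vectors and matrices are entrywise. A Metzler matrix has nonnegative off-diagonal entries. We write $e_j$ for a coordinate vector, $\mathrm i$ for the imaginary unit, $*$ for convolution on $[0,\infty)$, $\hat f$ for the Laplace transform, and $\|\cdot\|_p$ for the $L_p[0,\infty)$ norm. For $0<\varepsilon<1$, the conditional value-at-risk is
$$\mathrm{CVaR}_\varepsilon(Y)=\sup\{\mathbb E[QY]:\ 0\le Q\le1/\varepsilon,\ \mathbb EQ=1\}.$$

## II. Problem Statement and Motivation

### A. Problem Description

We add a scalar disturbance $w$ and a safety output $z$ to the model of [1]:
$$
\dot x(t)=A_0x(t)+\sum_{i=1}^{\ell}\Big[A_ix(t-\tau_i)+B_i\Phi\big(Cx(t-\tau_i)\big)\Big]+bw(t),\qquad z=c^\top x. \tag{1}
$$
Here $x\in\mathbb R^n$, $b,c\in\mathbb R^n_+$, and $x(t)=0$ for $t\le0$. The delays $\tau_i\ge0$ are constant, and $\underline A_i\le A_i\le\overline A_i$. Given matrices $\gamma_1\le\gamma_2$, a controller $\Phi$ is *admissible* if it is locally Lipschitz and
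$$\gamma_1y\le\Phi(y)\le\gamma_2y\qquad\text{for all }y\ge0. \tag{2}$$
Sector bounds that hold only on a box, such as those computed for feedforward NNs in [1], are treated in Theorem 4. Put
$$N_i=\overline A_i+B_i\gamma_2C,\qquad H=\overline A_0+\sum_{i=1}^\ell N_i .$$

**Assumption 1.** $\underline A_0$ is Metzler, $B_i,C\ge0$, $\underline A_i+B_i\gamma_1C\ge0$ for $i\ge1$, and $H$ is Hurwitz.

This is the stability test of [1], and it is in force throughout.

**Definition 1.** For $1\le p\le r\le\infty$, let $\mathcal G_{p,r}(\tau)$ be the supremum of $\|z\|_r$ over all $w\ge0$ with $\|w\|_p\le1$, all matrices in the intervals, and all admissible controllers. The *price of delay* $\kappa_{p,r}(n)$ is the least constant such that
$$\mathcal G_{p,r}(\tau)\le\kappa_{p,r}(n)\,\mathcal G_{p,r}(0)$$
for all $n$-state data satisfying Assumption 1, every $\ell$, and every $\tau\in\mathbb R_+^\ell$.

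### B. Challenges and Limits of Existing Methods

A disturbance can reach the output along many routes. Delays can make these contributions arrive together, even when they are well separated in the delay-free loop. Feedback creates infinitely many routes, so it is not evident that the price is finite.

One could maximize the frequency response over the delays at each frequency and then integrate. This can overestimate the $H_2$ norm by an unbounded factor already for $n=1$ (Section V). One could also replace each delay by a long chain of filters, but then any estimate depending on the total number of states becomes useless. We take the second route and prove an estimate that counts only the original states.

## III. Preliminaries and Background

### A. Positive Delay Systems

For $\sigma\ge0$, let $X_\sigma$ be the fundamental matrix of
$$\dot\xi(t)=(\overline A_0-\sigma I)\xi(t)+\sum_iN_i\xi(t-\tau_i). \tag{3}$$
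Since $\overline A_0$ is Metzler, $N_i\ge0$ and $H$ is Hurwitz, $X_\sigma$ is nonnegative and decays exponentially [5], [6]. For $s\ge0$,
$$\hat X_\sigma(s)=\Big((s+\sigma)I-\overline A_0-\sum_ie^{-s\tau_i}N_i\Big)^{-1}. \tag{4}$$
Define
$$g_\tau(t)=c^\top X_0(t)b,\qquad g_0(t)=c^\top e^{Ht}b,\qquad Z(\sigma)=\hat g_0(\sigma)=c^\top(\sigma I-H)^{-1}b.$$
By (4), $\|g_\tau\|_1=Z(0)$ for all delays.

**Lemma 1.** For an admissible controller and $w\ge0$, the solution of (1) satisfies $x\ge0$ and $z\le g_\tau*w$. Moreover, $\mathcal G_{p,r}(\tau)$ is the $L_p\to L_r$ norm of convolution with $g_\tau$.

*Proof.* For $x\ge0$ we have $0\le A_ix+B_i\Phi(Cx)\le N_ix$. Replace the delayed states in (1) by their positive parts. Variation of constants and $e^{A_0t}\ge0$ show that the resulting solution is nonnegative, so it solves (1). It also solves (3) with $\sigma=0$ and a forcing term at most $bw$. Hence $x\le X_0*bw$.

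Equality holds for $A_i=\overline A_i$ and $\Phi(y)=\gamma_2\,\mathrm{ReLU}(y)$. Finally, nonnegative inputs suffice to compute the norm of a nonnegative convolution. ∎

We will repeatedly use the elementary inequality
$$\Big(\int_0^\infty\varphi\Big)^2\le2\|\varphi\|_\infty\int_0^\infty t\varphi(t)\,dt\qquad(\varphi\ge0). \tag{5}$$
It holds because, for given mass and height, the first moment is smallest when the mass is packed against $0$.

### B. Metzler Matrices and Markov Chains

Let $M$ be a Hurwitz Metzler matrix of any size. Put
$$P(t)=e^{Mt},\qquad R(s)=(sI-M)^{-1},\qquad G=R(0).$$
A positive diagonal similarity makes $M\mathbf1\le0$. Theorems 1 and 2 are invariant under such changes of coordinates, so we assume this normalization. Then $P$ is the transition matrix of a killed Markov chain, and $0\le P_{jj}\le1$.

For an index set $J$, let $M^{\setminus J}$ be the principal submatrix with $J$ deleted. Let $P^{\setminus J}$ and $R^{\setminus J}$ be its exponential and resolvent, padded with zeros. They describe paths that avoid $J$. Subtracting a diagonal matrix $U\ge0$ from $M$ adds killing, so $(U-M)^{-1}$ is nonnegative and decreases with $U$.

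The following facts are classical; see [14].

**Lemma 2.** Fix an index $j$.

**(a)** Each of $P_{kj}$, $P_{jk}$ and $P_{jj}-P_{jj}^{\setminus J}$ is the convolution of $P_{jj}$ with a nonnegative measure. For $P_{kj}$, its mass is the probability $G_{kj}/G_{jj}$ of hitting $j$ from $k$. In particular, $R_{kj}(s)\le R_{jj}(s)$ for $s\ge0$.

**(b)** $R-R^{\setminus j}=Re_je_j^\top R/R_{jj}$.

**(c)** $|R_{jj}(\mathrm i\omega)|^{-1}\le\frac73R_{jj}(\omega)^{-1}$ for $\omega>0$.

**(d)** There is a smooth, strictly increasing $F_j$ with $F_j(0)=0$ and $F_j(\infty)=1$ such that
$$P_{jj}(|t|)=\int_0^\infty\cos(\omega t)\,dF_j(\omega),\qquad \omega R_{jj}(\omega)\ge\tfrac12F_j(\omega).$$

*Proof.* For (a), split a path at, respectively, its first visit to $j$, its last exit from $j$, and its first visit to $j$ at or after entering $J$.

Block inversion gives (b), and also
$$\frac1{R_{jj}(s)}=\frac1{G_{jj}}+s+\int_0^\infty(1-e^{-su})\,e_j^\top MP^{\setminus j}(u)Me_j\,du .$$
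The density in this integral is nonnegative. Part (c) follows from $|1-e^{-\mathrm iu}|\le\min(u,2)\le\frac73(1-e^{-u})$.

The same formula gives $\operatorname{Re}R_{jj}(\mathrm i\omega)>0$. Set $F_j'(\omega)=\frac2\pi\operatorname{Re}R_{jj}(\mathrm i\omega)$. Fourier inversion gives the representation in (d). Its Laplace transform is $\omega R_{jj}(\omega)=\int\omega^2(\omega^2+u^2)^{-1}dF_j(u)$, which is at least $F_j(\omega)/2$. ∎

## IV. Main Results

The first two subsections establish estimates for an arbitrary Hurwitz Metzler matrix. The third transfers them to delay systems and bounds the price of delay from both sides. The fourth derives the risk certificates.

### A. A Resolvent Bound for Metzler Matrices

The standard inequality $|R(\mathrm i\omega)|\le(-M)^{-1}$ explains why the $L_2$ gain of a positive system equals its static gain. We need a version that records the cancellation at nonzero frequency.

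**Theorem 1.** For every Hurwitz Metzler matrix $M$ and every $\omega>0$,
$$|R(\mathrm i\omega)|\le\Big(\frac{\omega^2}{70}\operatorname{diag}\big(R_{jj}(\omega)\big)-M\Big)^{-1}. \tag{6}$$

*Proof.* Replacing $M$ by $M/\omega$, we may take $\omega=1$. Put $R_1=R(1)$, $d_j=R_{jj}(1)\le1$, $D=\operatorname{diag}(d_j)$, and
$$S=\int_0^1e^{-t}P(t)\,dt=\big(I-e^{-1}P(1)\big)R_1 .$$
Lemma 2(a) gives $(P(1)R_1)_{jj}\le d_j$, so $S_{jj}\ge(1-e^{-1})d_j$.

*Step A: the discounted resolvent.* We show that
$$|R(1+\mathrm i)|\le T:=R_1-\tfrac1{25}SDS. \tag{7}$$
Fix indices $k,l$. The path formula for a matrix inverse [15] states that
$$R_{kl}(s)=\sum_\chi\mu_\chi\Delta_\chi(s),\qquad\Delta_\chi(s)=\frac{\det(sI-M^{\setminus\chi})}{\det(sI-M)}. \tag{8}$$
The sum is over self-avoiding paths $\chi$ from $k$ to $l$, and $\mu_\chi\ge0$ is the product of the entries of $M$ along the edges of $\chi$. Deleting the vertices of $\chi$ one at a time writes $\Delta_\chi$ as a product of diagonal resolvent entries. Hence $\Delta_\chi=\hat f_\chi$ for some $f_\chi\ge0$.

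Let $L_{\chi j}=P_{jj}-P^{\setminus\chi}_{jj}\ge0$. Then
$$\frac{\partial\log\Delta_\chi}{\partial M_{jj}}=\hat L_{\chi j},\qquad-\frac{\partial\log\Delta_\chi}{\partial s}=\sum_j\hat L_{\chi j}. \tag{9}$$
Differentiate (8) with respect to $M_{jj}$, and invert the transforms in (9). This gives
$$P_{kj}*P_{jl}=\sum_\chi\mu_\chi f_\chi*L_{\chi j},\qquad\sum_j(f_\chi*L_{\chi j})(t)=tf_\chi(t). \tag{10}$$
Integrating the second identity in (9) from $1$ to $1+\mathrm i$ gives
$$|\Delta_\chi(1+\mathrm i)|=\Delta_\chi(1)\,e^{-\sum_j\psi_{\chi j}},\qquad\psi_{\chi j}=\int_0^\infty\frac{1-\cos t}{t}e^{-t}L_{\chi j}(t)\,dt.$$

By Lemma 2(a), $L_{\chi j}=P_{jj}*\eta$ with $\eta\ge0$. Put $\bar\eta=\int_{[0,2]}e^{-v}\eta(dv)$. In the convolution defining $\psi_{\chi j}$, keep only $v\le2$ and $u=t-v\le1$. Since $1-\cos t\ge0.22\,t^2$ on $[0,3]$, inequality (5) yields
$$\psi_{\chi j}\ge0.22\,\bar\eta\int_0^1ue^{-u}P_{jj}(u)\,du\ge0.11\,\bar\eta S_{jj}^2\ge\frac{\bar\eta d_j^2}{23}\ge\frac{d_j}{23}\int_0^2e^{-t}L_{\chi j}(t)\,dt .$$
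Consequently,
$$\sum_j\psi_{\chi j}\ge\theta_\chi:=\frac1{23\,\Delta_\chi(1)}\sum_jd_j\int_0^2e^{-t}(f_\chi*L_{\chi j})(t)\,dt.$$
The second identity in (10) gives $\theta_\chi\le2/23$. Thus $e^{-\theta_\chi}\le(1+\theta_\chi)^{-1}\le1-\frac{23}{25}\theta_\chi$. Sum over $\chi$ in (8) and use the first identity in (10):
$$|R_{kl}(1+\mathrm i)|\le R_{kl}(1)-\frac1{25}\sum_jd_j\int_0^2e^{-t}(P_{kj}*P_{jl})(t)\,dt.$$
The last integral is at least $S_{kj}S_{jl}$, which proves (7).

*Step B: removal of the discount.* The resolvent identity $R(\mathrm i)=R(1+\mathrm i)(I+R(\mathrm i))$ gives $|R(\mathrm i)|\le T(I+|R(\mathrm i)|)$. We have $0\le T\le R_1$, and $R_1$ has spectral radius below one. Hence $(I-T)^{-1}\ge0$, and any $Y$ with $Y\ge T(I+Y)$ satisfies $|R(\mathrm i)|\le Y$.

To construct such a $Y$, put
$$V=\frac D{70},\qquad Y_0=(V-M)^{-1},\qquad\beta=\frac e{e-1},\qquad Y=Y_0-(\beta-1)\int_0^1P(t)VY_0\,dt .$$
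Since $MY_0=VY_0-I\le Y_0/70$, we have $P(t)Y_0\le e^{t/70}Y_0$. It follows that $0.99\,Y_0\le Y\le Y_0$. Also $I+Y_0\ge(I-M)Y_0$, so
$$S(I+Y)\ge0.99\,S(I-M)Y_0=0.99\big(I-e^{-1}P(1)\big)Y_0\ge0.6\,Y_0. \tag{11}$$
Using $M\int_0^1P=P(1)-I$ and $(\beta-1)/\beta=e^{-1}$, we find
$$-MY=I-\beta\big(I-e^{-1}P(1)\big)VY_0 .$$
Therefore $Y-R_1(I+Y)=R_1(-MY-I)=-\beta SVY_0$, and
$$Y-T(I+Y)=SD\Big[\frac1{25}S(I+Y)-\frac\beta{70}Y_0\Big].$$
This is nonnegative by (11), because $0.6/25>\beta/70$. Hence $|R(\mathrm i)|\le Y\le Y_0$, which is (6). ∎

### B. Concentration Bounds for a Subset of States

For vectors $b,c\ge0$, define
$$m=c^\top Gb,\qquad m_j=\frac{(c^\top Ge_j)(e_j^\top Gb)}{G_{jj}},\qquad a_j=(c^\top Pe_j)*(e_j^\top Pb).$$
By Lemma 2(b), $m_j$ is the part of the static gain $m$ carried by paths that visit $j$. In particular, $m_j\le m$. The function $a_j$ is the impulse response with each path weighted by the time it spends at $j$.

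**Theorem 2.** For every Hurwitz Metzler matrix $M$, every nonempty index set $J$ and every $t\ge0$:

**(I)** $\displaystyle\sum_{j\in J}a_j(t)\le\frac12\sum_{j\in J}m_j$.

**(II)** $\displaystyle\sum_{j\in J}a_j(t)\le112\Big(m\sum_{j\in J}m_j\Big)^{1/2}$.

**(III)** $\displaystyle c^\top\big(P(t)-P^{\setminus J}(t)\big)b\le m\big/\min_{j\in J}G_{jj}$.

*Proof.* Let $h_j=c^\top(P-P^{\setminus j})b\ge0$. Lemma 2(b) gives $a_j=P_{jj}*h_j$.

*Part (I).* By Lemma 2(a,b), $h_j$ is $P_{jj}$ convolved with a nonnegative measure of mass $m_j/G_{jj}$. The claim follows from
$$\|P_{jj}*P_{jj}\|_\infty\le\int_0^\infty P_{jj}(t)^2dt\le\int_0^\infty P_{jj}(2t)\,dt=\tfrac12G_{jj}.$$

*Part (II).* Nonnegativity and Lemma 2(d) give
$$a_j(t)\le\int_0^\infty P_{jj}(|t-u|)h_j(u)\,du\le\int_0^\infty|\hat h_j(\mathrm i\omega)|\,dF_j(\omega). \tag{12}$$
Define
$$U_\omega=\operatorname{diag}\Big(\frac{\omega F_k(\omega)}{280}\Big),\qquad G^\omega=(U_\omega-M)^{-1},\qquad m_j(\omega)=\frac{(c^\top G^\omega e_j)(e_j^\top G^\omega b)}{G^\omega_{jj}} .$$
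Killing decreases both hitting probabilities and resolvent entries, so $m_j(\omega)\le m_j$. We claim that
$$|\hat h_j(\mathrm i\omega)|\le\tfrac{10}3\,m_j(\omega). \tag{13}$$

Fix $j$ and $\omega>0$. Put $\vartheta=1/R_{jj}(\omega)$, and let $\tilde R$ be the resolvent of $\tilde M=M-\vartheta e_je_j^\top$. The rank-one update formula and Lemma 2(b) give
$$\tilde R(s)e_j=\frac{R(s)e_j}{1+\vartheta R_{jj}(s)},\qquad\tilde R(\omega)=\frac{R(\omega)+R^{\setminus j}(\omega)}2\ge\frac{R(\omega)}2 .$$
By Lemma 2(d), $(U_\omega)_{kk}\le\omega^2R_{kk}(\omega)/140\le\omega^2\tilde R_{kk}(\omega)/70$. Theorem 1, applied to $M$ and to $\tilde M$, therefore gives
$$|R(\mathrm i\omega)|\le G^\omega,\qquad|\tilde R(\mathrm i\omega)|\le(U_\omega-\tilde M)^{-1}.$$
Together with Lemma 2(c), the second bound yields
$$\left|\frac{R(\mathrm i\omega)e_j}{R_{jj}(\mathrm i\omega)}\right|=\left|\vartheta+\frac1{R_{jj}(\mathrm i\omega)}\right|\,|\tilde R(\mathrm i\omega)e_j|\le\frac{10}3\,\frac{\vartheta\,G^\omega e_j}{1+\vartheta G^\omega_{jj}}\le\frac{10}3\,\frac{G^\omega e_j}{G^\omega_{jj}} .$$
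Since $\hat h_j=(c^\top Re_j/R_{jj})(e_j^\top Rb)$, this proves (13).

Next we differentiate the damped static gain. Since $U_\omega\le\omega I$, we have $G^\omega_{jj}\ge R_{jj}(\omega)\ge F_j(\omega)/(2\omega)$. Hence
$$-\frac d{d\omega}c^\top G^\omega b=\sum_j\frac{F_j+\omega F_j'}{280}\,G^\omega_{jj}\,m_j(\omega)\ge\frac1{560}\sum_jm_j(\omega)F_jF_j' .$$
Integration gives
$$\sum_j\int_0^\infty m_j(\omega)F_j\,dF_j\le560\,m. \tag{14}$$
Combine (12) and (13), and apply (5) in the variable $u=F_j(\omega)$:
$$a_j(t)^2\le\frac{100}9\Big(\int m_j(\omega)\,dF_j\Big)^2\le\frac{200}9\,m_j\int m_j(\omega)F_j\,dF_j .$$
Cauchy–Schwarz over $j\in J$ and (14) prove (II), since $\frac{200}9\cdot560<112^2$.

*Part (III).* Splitting at the first entrance to $J$ gives
$$c^\top(P-P^{\setminus J})b=\sum_{j\in J}\eta_j*(e_j^\top Pb)$$
with nonnegative measures $\eta_j$. Their masses satisfy $\sum_j|\eta_j|(Gb)_j\le m$. Lemma 2(a) and $P_{jj}\le1$ give $e_j^\top P(t)b\le(Gb)_j/G_{jj}$, and the claim follows. ∎

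### C. The Price of Delay

We return to (1). If $Z(0)=0$, every gain vanishes and we set $\mathcal V=0$. Otherwise let $W_\sigma=(\sigma I-H)^{-1}$ and define
$$\rho(\sigma)=\frac1{Z(\sigma)}\sum_{j=1}^n\frac{(c^\top W_\sigma e_j)(e_j^\top W_\sigma b)}{(W_\sigma)_{jj}},\qquad K(\sigma)=\min\Big\{\frac{\rho(\sigma)}2,\ 112\sqrt{\rho(\sigma)}\Big\},$$
$$\mathcal V=2\int_0^\infty K(\sigma)Z(\sigma)^2\,d\sigma. \tag{15}$$
The quantity $\rho(\sigma)\le n$ is the mean number of distinct states visited by a path from input to output. Computing $\mathcal V$ requires only inverses of real $n\times n$ matrices and one scalar integral. The delays do not enter.

**Theorem 3.** Let $n\ge2$, $1\le p\le r\le\infty$ and $\alpha=1/p-1/r$.

**(I)** If $(p,r)\ne(1,\infty)$, there is a constant $C_{p,r}$, depending only on $p$ and $r$, such that
$$\tfrac1{42}\,n^{\alpha/2}\le\kappa_{p,r}(n)\le C_{p,r}\,n^{\alpha/2}.$$
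The lower bound holds already with one delay.

**(II)** $\ n/17\le\kappa_{1,\infty}(n)\le2n(1+\ln n)$.

**(III)** Under Assumption 1, for all constant delays and also for $n=1$,
$$\|g_\tau\|_2^2\le\mathcal V\le\min\{\pi n,\ 704\sqrt n\}\,\|g_0\|_2^2 .$$

Squared $H_2$ norms add over input–output pairs. The factor in (III) therefore also applies to positive linear systems with several inputs and outputs.

*Proof.* Assume $Z(0)>0$, and put $\bar K=\min\{n/2,112\sqrt n\}$.

*Step A: replacing delays by filters.* Define $\Sigma_\sigma=c^\top(X_\sigma*X_\sigma)b\ge0$. By (4), $\hat\Sigma_\sigma=-\partial_\sigma(c^\top\hat X_\sigma b)$. Hence, almost everywhere,
$$g_\tau=\int_0^\infty\Sigma_\sigma\,d\sigma,\qquad\text{and}\qquad\|\Sigma_\sigma\|_1=-Z'(\sigma). \tag{16}$$
We claim that
$$\|\Sigma_\sigma\|_\infty\le K(\sigma)Z(\sigma). \tag{17}$$

In (3), replace each positive delay $\tau_i$ by $k$ first-order filters in series, each with time constant $\tau_i/k$. The resulting matrix $M_k$ is Metzler. To see that it is Hurwitz, take $v>0$ with $Hv<0$. Assign $v$ to the original states and $(1+l\delta)v$ to the $l$th stage of each filter. For small $\delta>0$, $M_k$ maps this positive vector to a negative one.

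The block of the resolvent of $M_k$ on the original states is
$$\Big((s+\sigma)I-\overline A_0-\sum_i(1+s\tau_i/k)^{-k}N_i\Big)^{-1}. \tag{18}$$
At $s=0$ it equals $W_\sigma$ for every $k$. Pad $b$ and $c$ with zeros, and let $J$ consist of the original states. Then $m=Z(\sigma)$ and $\sum_{j\in J}m_j=\rho(\sigma)Z(\sigma)$. Theorem 2(I,II) gives $\sum_{j\in J}a_j\le K(\sigma)Z(\sigma)$.

As $k\to\infty$, (18) tends to (4). The Laplace transform of $\sum_{j\in J}a_j$ thus tends to $\hat\Sigma_\sigma(s)$ for every $s\ge0$. Such convergence implies weak convergence of the corresponding finite measures [16, Sec. XIII.1]. A uniform upper bound on densities survives weak limits, so (17) holds.

*Step B: proof of (III).* By (16) and (17),
$$\|g_\tau\|_2^2=2\iint_{\sigma<\lambda}\langle\Sigma_\sigma,\Sigma_\lambda\rangle\,d\lambda\,d\sigma\le2\int_0^\infty K(\sigma)Z(\sigma)^2\,d\sigma=\mathcal V .$$
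Hilbert's inequality gives
$$\int_0^\infty Z(\sigma)^2d\sigma=\iint\frac{g_0(t)g_0(u)}{t+u}\,dt\,du\le\pi\|g_0\|_2^2 .$$
Thus $\mathcal V\le2\pi\bar K\|g_0\|_2^2$.

*Step C: the upper bound in (I).* If $p=r$, the gain equals $\|g_\tau\|_1=Z(0)$, so the price is one. Let $0<\alpha<1$, and define $q\in(1,\infty)$ by $1/q=1-\alpha$. Put $\phi_\lambda=\int_0^\lambda\Sigma_\sigma d\sigma$. Then
$$\|\phi_\lambda\|_\infty\le\bar K\int_0^\lambda Z,\qquad\|g_\tau-\phi_\lambda\|_1=Z(\lambda). \tag{19}$$

Suppose first that $p=1$ or $r=\infty$. The gain is then $\|g_\tau\|_q$. From $g_\tau^q=q\int_0^\infty\phi_\lambda^{q-1}\Sigma_\lambda\,d\lambda$ and the substitution $\lambda=1/t$,
$$\|g_\tau\|_q^q\le q\bar K^{q-1}\int_0^\infty\Big(\int_0^\lambda Z\Big)^{q-1}(-Z'(\lambda))\,d\lambda=q\bar K^{q-1}\int_0^\infty I_1(t)^{q-1}I_2(t)\,dt,$$
where
$$I_1(t)=\int_0^\infty g_0(tu)\frac{1-e^{-u}}u\,du,\qquad I_2(t)=\int_0^\infty g_0(tu)\,ue^{-u}du .$$
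The function $t\mapsto g_0(tu)$ has $L_q$ norm $u^{-1/q}\|g_0\|_q$. Minkowski's inequality and $1-e^{-u}\le\min(u,1)$ give $\|I_1\|_q\le(q/\alpha)\|g_0\|_q$ and $\|I_2\|_q\le\|g_0\|_q$. By Hölder's inequality,
$$\|g_\tau\|_q\le q\,(\bar K/\alpha)^\alpha\|g_0\|_q .$$

Now suppose $1<p<r<\infty$, and write $\mathcal G_0=\mathcal G_{p,r}(0)$. Apply the input $e^{-\lambda t}$ to the delay-free convolution, and pair the output with $e^{-\lambda t}$. This gives $Z(\lambda)/(2\lambda)\le\mathcal G_0\lambda^{-1-\alpha}$, that is, $Z(\lambda)\le2\mathcal G_0\lambda^{-\alpha}$. By (19),
$$\phi_\lambda\le y:=2q\bar K\mathcal G_0\lambda^{1/q},\qquad\big|\{g_\tau>2y\}\big|\le\frac{Z(\lambda)}y\le\frac1{q\bar K\lambda}.$$
As $\lambda$ varies, $y$ takes every positive value. Therefore
$$\|g_\tau\|_{q,\infty}:=\sup_{y>0}\,y\,|\{g_\tau>y\}|^{1/q}\le4(q\bar K)^\alpha\mathcal G_0 .$$
For these exponents, the weak Young inequality [17, Sec. 1.4] states that $\|g*w\|_r\le C'_{p,r}\|g\|_{q,\infty}\|w\|_p$. In both cases the price is at most a constant times $\bar K^\alpha$, as required.

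*Step D: the upper bound in (II).* Here the gain is $\|g_\tau\|_\infty$. For $E\subseteq\{1,\dots,n\}$, let $g^E_\tau$ be the impulse response obtained by restricting $\overline A_0,N_i,b,c$ to $E$. Then $g^E_0\le g_0$ and $g_\tau^\emptyset=0$.

For nonempty $E$, use the notation of Section IV-B with $M$ the restriction of $H$ to $E$. By (5),
$$m^2\le2\|g_0\|_\infty\,c^\top G^2b=2\|g_0\|_\infty\sum_jm_jG_{jj}.$$
Since $m_j\le m$, it follows that $m\le2\|g_0\|_\infty\operatorname{tr}G$.

Order the diagonal entries of $G$ as $\delta_1\ge\delta_2\ge\cdots$. Some $k$ satisfies $k\delta_k\ge\operatorname{tr}G/(1+\ln n)$. Let $J$ index the $k$ largest entries. Apply Theorem 2(III) to the filter approximations on $E$, which have the same $m$ and $G_{jj}$. Deleting $J$ from an approximation gives the transfer function of the approximation on $E\setminus J$. Passing to the limit as in Step A,
$$0\le g^E_\tau-g_\tau^{E\setminus J}\le m/\delta_k\le2|J|(1+\ln n)\|g_0\|_\infty .$$
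Start with all $n$ states, repeat until none remain, and add these inequalities.

*Step E: the lower bounds.* Let $d=\lfloor n/2\rfloor\ge n/3$, and add an isolated stable state if $n$ is odd. Both constructions have the form (1), with $A_i=0$ for $i\ge1$, $\gamma_1=0$, and the delayed links supplied by the controller $\gamma_2\,\mathrm{ReLU}$. Their matrices $H$ are triangular and Hurwitz.

For (I), take, for $k=1,\dots,d$,
$$\dot\xi_k=-\xi_k+\xi_{k-1},\qquad\dot\zeta_k=-2\zeta_k+2\xi_k+2\zeta_{k-1}(t-\tau),$$
with $\xi_0=w$, $\zeta_0=0$ and $z=\zeta_d$. Then
$$\hat g_\tau(s)=\sum_{k=1}^d(1+s)^{-k}(1+s/2)^{-(d-k+1)}e^{-s\tau(d-k)} .$$
At $\tau=0$, this sum equals $\frac2s\big[(1+s/2)^{-d}-(1+s)^{-d}\big]$. Thus $g_0$ is twice a difference of distribution functions. We get $\|g_0\|_\infty\le2$ and $\|g_0\|_1=d$, so Young's inequality gives $\mathcal G_{p,r}(0)\le2^\alpha d^{1-\alpha}$.

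At $\tau=1/2$, every summand is the transform of a probability density with mean $d+\frac12$ and variance at most $5d/4$. Put $h=\sqrt{5d}$. By Chebyshev's inequality, $g_\tau$ has mass at least $3d/4$ within distance $h$ of this mean. The input $\mathbf1_{[0,4h]}$ therefore produces $z\ge3d/4$ on an interval of length $2h$. Hence $\mathcal G_{p,r}(\frac12)\ge\frac38d(2h)^{-\alpha}$, and
$$\frac{\mathcal G_{p,r}(1/2)}{\mathcal G_{p,r}(0)}\ge\frac38\Big(\frac d{80}\Big)^{\alpha/2}\ge\frac{n^{\alpha/2}}{42}.$$

For (II), place $d$ two-state branches in parallel, with transfer functions $2^ke^{-s\tau_k}/(s+2^k)^2$. Without delays,
$$g_0(t)=\sum_k2^kt\,e^{-2^kt}\le2\sum_k\int_{2^{k-1}t}^{2^kt}e^{-u}du\le2 .$$
With $\tau_k=1-2^{-k}$, all branches peak at $t=1$, and $g_\tau(1)=d/e$. The ratio is at least $d/(2e)\ge n/17$. ∎

### D. Delay-Independent Risk Certificates

The number $\mathcal V$ in (15) serves three risk configurations.

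**Theorem 4.** Under Assumption 1, the following hold for all constant delays, all matrices in the intervals, and all $t\ge0$.

**(C1) Bounded energy, local sector.** Let $\Phi$ be locally Lipschitz and satisfy (2) on a box $\Gamma=[0,\bar y]$. Let $\mathcal V_k$ be (15) with $c^\top$ replaced by the $k$th row of $C$. If $w\ge0$ and $\mathcal V_k\|w\|_2^2\le\bar y_k^2$ for every $k$, then
$$Cx(t)\in\Gamma\qquad\text{and}\qquad z(t)\le\sqrt{\mathcal V}\,\|w\|_2 .$$

**(C2) Random nonnegative disturbance.** Let $\Phi$ be admissible. Let $w\ge0$ be a measurable process with $\mathbb Ew(t)\le\bar w$ and $\operatorname{Var}\int fw\le s_w\|f\|_2^2$ for all bounded, compactly supported $f$. Then
$$\mathrm{CVaR}_\varepsilon(z(t))\le\bar wZ(0)+\sqrt{s_w\mathcal V(1-\varepsilon)/\varepsilon}.$$

**(C3) White noise, incremental sector.** Let $w$ be standard Gaussian white noise. Suppose that for all real vectors $y,y'$ there is a matrix $\Theta$ with $\gamma_1\le\Theta\le\gamma_2$ and $\Phi(y)-\Phi(y')=\Theta(y-y')$. Then
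$$\mathrm{CVaR}_\varepsilon(z(t))\le\mathbb Ez(t)+\sqrt{2\mathcal V\ln(1/\varepsilon)}.$$

*Proof.* *(C1).* The clipped controller $\min\{\max\{\Phi(y),\gamma_1y\},\gamma_2y\}$ is admissible and equals $\Phi$ on $\Gamma$. Lemma 1, Cauchy–Schwarz and Theorem 3(III) give both conclusions for the clipped loop. Its output stays in $\Gamma$, so by uniqueness its trajectory is that of the original loop.

*(C2).* By Lemma 1, $z(t)\le Y:=(g_\tau*w)(t)$. We have $\mathbb EY\le\bar wZ(0)$ and $\operatorname{Var}Y\le s_w\mathcal V$. Every $Q$ in the definition of CVaR has variance at most $(1-\varepsilon)/\varepsilon$. Apply Cauchy–Schwarz to the last term of $\mathbb E[QY]=\mathbb EY+\operatorname{Cov}(Q,Y)$.

*(C3).* Add a deterministic $f\in L_2$ to the noise, and let $\delta x$ be the resulting change in the state. Since $0\le A_i+B_i\Theta C\le N_i$, almost everywhere
$$\frac d{dt}|\delta x|\le\overline A_0|\delta x|+\sum_iN_i|\delta x(t-\tau_i)|+b|f| .$$
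Comparison gives $|c^\top\delta x(t)|\le(g_\tau*|f|)(t)\le\sqrt{\mathcal V}\|f\|_2$.

Gaussian concentration [18] states that a Wiener functional $Y$ that is $L$-Lipschitz under such shifts satisfies $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2L^2/2}$. For every $Q$ in the definition of CVaR, the entropy inequality then gives
$$\lambda\,\mathbb E\big[Q(z(t)-\mathbb Ez(t))\big]\le\mathbb E[Q\ln Q]+\tfrac12\lambda^2\mathcal V\le\ln(1/\varepsilon)+\tfrac12\lambda^2\mathcal V .$$
Optimizing over $\lambda>0$ finishes the proof. ∎

**Remark 1.** For $A_i=\overline A_i$ and $\Phi(y)=\gamma_2y$, the stationary response to white noise is a centered Gaussian with standard deviation $\|g_\tau\|_2$. By Theorem 3, constant delays can multiply its CVaR by a factor of order $n^{1/4}$, and no more.

## V. Examples

**E1) The loop of [1].** The three-state example of [1] has $B_1=\mathbf1$, $C=\mathbf1^\top$, and the reported sector $[-3,-2.44]$ on $\Gamma=[0,4.5]$. Its data give $H\mathbf1=-0.32\cdot\mathbf1$. Take an actuator disturbance and the measured output, so $b=c=\mathbf1$. Then $Z(\sigma)=3/(\sigma+0.32)$, and $\rho\le3$ gives $\mathcal V\le27/0.32$.

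By (C1), every $w\ge0$ with $\|w\|_2^2\le0.24$ keeps the output in $\Gamma$, for all constant delays and all plants in the intervals. On the other hand, $\|g_0\|_2^2=9/0.64$. No test based on these intervals and this sector can therefore certify an energy above $1.44$, even at zero delay.

**E2) Comparison with a frequency-wise bound.** For $\dot x=-x+(1-\delta)x(t-\tau)+w$ with $0<\delta<1$ and $z=x$, we have $\|g_0\|_2^2=1/(2\delta)$ and $\mathcal V=1/\delta$. The certificate is within a factor of two of the worst case. Maximizing over the delay separately at each frequency gives instead
$$\frac1\pi\int_0^\infty\frac{d\omega}{(\sqrt{1+\omega^2}-1+\delta)^2}\ge\frac{\sqrt{2\delta}}{4\pi\delta^2}.$$
Its ratio to $\mathcal V$ diverges as $\delta\to0$.

**E3) Positivity and constancy are both needed.** Let $\dot x_1=-x_1+w$ and $z=x_2$. The nonpositive system $\dot x_2=-x_2+x_1(t)-x_1(t-\tau)$ has zero gain at $\tau=0$ and positive gain for every $\tau>0$.

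The positive system $\dot x_2=\delta\big(x_1(t-\tau(t))-x_2\big)$ has delay-free energy-to-peak gain at most $\sqrt{\delta/2}$. Take $w=\mathbf1_{[0,1]}$ and the bounded, time-varying delay $\tau(t)=\min\{(t-1)_+,1/\delta\}$. Then $x_2(1+1/\delta)\ge(1-e^{-1})^2$ for every $\delta>0$. Dropping either hypothesis thus makes the energy-to-peak price infinite already for $n=2$.

## VI. Conclusion

For positive Lur'e loops that pass the stability test of [1], the delay-free model controls every worst-case $L_p\to L_r$ gain, $p\le r$, under all constant delays. The loss depends only on the exponents and the number of states, as summarized in Table I.

**Table I.** Largest factor by which constant delays increase the worst-case gain.

| Gain | Price of delay |
|---|---|
| $L_p\to L_p$ | $1$ (known) |
| $L_2\to L_\infty$ (energy-to-peak, $H_2$ norm) | $\Theta(n^{1/4})$ |
| $L_p\to L_r$, $p<r$, $(p,r)\ne(1,\infty)$ | $\Theta\big(n^{(1/p-1/r)/2}\big)$ |
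| $L_1\to L_\infty$ (impulse-to-peak) | between $n/17$ and $2n(1+\ln n)$ |

The logarithmic gap in the last row remains open. The constant $112$ is not optimized, so the linear branch of $K$ is the useful one in moderate dimensions. Our comparison is between worst cases over a sector. It does not compare the delayed and delay-free gains of one fixed nonlinear network.
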